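\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\divT}{\operatorname{div}_{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calN}{\mathcal{N}}

\begin{document}

\title[The most effective position of a Dirac source]{The most effective position of a Dirac source for fractional diffusion in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the state generated by a unit Dirac measure under the spectral fractional Laplacian of order $s \in (\tfrac d4,1)$ in a bounded convex domain of $\mathbb{R}^d$, $d \in \{2,3\}$. We show that its $L^2$-norm, raised to the power $2/(4s-d)$, is a concave function of the position of the source, with negative definite Hessian, and that it satisfies a Brunn--Minkowski inequality. The exponent cannot be increased. The norm therefore has exactly one critical point, which is a nondegenerate maximum. Strict concavity and the Brunn--Minkowski inequality persist for $s=1$. On convex polytopes, we use these results to identify the extremal measures in the stability bound for the state equation, to place one actuator when the desired state is unknown, and to bound the finite element error in its position.
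\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $d \in \{2,3\}$, let $s \in (\tfrac d4,1)$, and let $\Omega \subset \mathbb{R}^d$ be a \emph{convex domain}, by which we mean a nonempty, open, bounded, and convex set. For $z \in \Omega$, let $u_z \in L^2(\Omega)$ solve
\begin{equation}\label{eq:state}
  (-\Delta)^s u_z = \delta_z \quad \text{in } \Omega,
\end{equation}
where $(-\Delta)^s$ is the spectral power of the Dirichlet Laplacian. For a polytope $\Omega$, a finite set $\mathcal{D} \subset \Omega$, a desired state $u_\Omega$, and $\alpha>0$, Ot\'arola and Salgado \cite{OS} analyze and discretize the control problem
\begin{equation}\label{eq:ocp}
  \min_{a_z \leq q_z \leq b_z} \
  \frac12 \Big\| \sum_{z \in \mathcal{D}} q_z u_z - u_\Omega \Big\|_{L^2(\Omega)}^2
  + \frac\alpha2 \sum_{z \in \mathcal{D}} q_z^2 ;
\end{equation}
see also \cite{OSmeasure} for the state equation. The positions of the sources are data in \eqref{eq:ocp}. The effect of a unit of control spent at $z$ is measured by the corresponding diagonal entry of the Hessian of the tracking term, or by the associated length:
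\begin{equation}\label{eq:ER}
  E_\Omega(z) \coloneqq \| u_z \|_{L^2(\Omega)}^2,
  \qquad
  R_\Omega(z) \coloneqq E_\Omega(z)^{1/\beta},
  \qquad
  \beta \coloneqq 4s-d .
\end{equation}
The question we address is the following: Is there only one position at which a source is most effective, or can $E_\Omega$ have several local maxima?

We prove that $R_\Omega$ has negative definite Hessian throughout $\Omega$ and that no larger power of $E_\Omega$ is concave (Theorem~\ref{thm:concavity}). In particular, $z \mapsto \|u_z\|_{L^2(\Omega)}$ is strictly concave and has a single, nondegenerate, critical point. Moreover, $R_\Omega(z)$ is jointly concave in $(\Omega,z)$ under Minkowski addition (Theorem~\ref{thm:BM}). This joint concavity, and strict concavity in $z$, remain true for $s=1$. For $d=2$ and $s=1$, this shows that a hinged convex polygonal plate has exactly one point that yields most under a concentrated load.

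The function $E_\Omega$ is the diagonal of the Green's function of $(-\Delta)^\sigma$ with $\sigma = 2s > \tfrac d2$. The earlier results known to us concern $\sigma \leq \tfrac d2$, where the diagonal is infinite and is replaced by the Robin function. For $\sigma = 1$, convexity of the Robin function in the plane is due to Caffarelli and Friedman \cite{CF}, and strict concavity of the harmonic radius in higher dimensions to Cardaliaguet and Tahraoui \cite{CT}; a proof of convexity by a second variation is given in \cite[Section 8]{Berndtsson}. The closest work is that of Liang and Wang \cite{LW}, who obtain convexity of the Robin function, and uniqueness and nondegeneracy of its critical point, for $0<\sigma<\tfrac d2$. We also mention the concavity of Riesz potentials of convex bodies when their degree of homogeneity is at most one \cite{OHara}, and the uniqueness, up to a factor, of extremals for Morrey's inequality in convex domains \cite{HL}.

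The main difficulty is the case $d=2$ and $s > \tfrac34$. There $\beta>1$ and $E_\Omega$ is not concave, so it is not a superposition of concave functions. We write the second variation of $R_\Omega$ as $\beta-1$ times a variance, minus a curvature term and a nonlocal Dirichlet form on $\partial\Omega$ (Section~\ref{sec:variations}). Concavity then reduces to a Poincar\'e inequality, as it does for the volume \cite{Colesanti}. In Section~\ref{sec:poincare} we prove this inequality, with constant $\beta/2 > \beta-1$, from a pointwise bound for the Green and Poisson kernels of the disk. Section~\ref{sec:concavity} contains the main results, and Sections~\ref{sec:control} and~\ref{sec:discretization} their applications.

\section{Notation and preliminaries}
\label{sec:notation}

The relation $A \lesssim B$ means that $A \leq cB$ for a nonessential constant $c$, and $A \eqsim B$ that it holds in both directions. We call a convex domain \emph{smooth} if its boundary is of class $C^\infty$ and has positive principal curvatures; $n$ is then its outer unit normal. Integrals written without a domain or a measure are taken over the boundary with respect to surface measure. For a probability measure $\nu$, we set $\Var_\nu(\xi) \coloneqq \min_{c \in \mathbb{R}} \int (\xi - c)^2 \dd\nu$.

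\subsection{The state generated by a Dirac measure}

Let $\{(\lambda_k,\varphi_k)\}_{k \in \mathbb{N}}$ be the Dirichlet eigenpairs of $-\Delta$ in $\Omega$, orthonormal in $L^2(\Omega)$, and let $p_t$ be the Dirichlet heat kernel. The solution of \eqref{eq:state} is $u_z = \sum_k \lambda_k^{-s} \varphi_k(z) \varphi_k$; on a polytope, this is the weak solution of \cite{OS}. Hence
\begin{equation}\label{eq:heat}
  E_\Omega(z) = \sum_{k=1}^\infty \lambda_k^{-2s} \varphi_k(z)^2
  = \frac{1}{\Gamma(2s)} \int_0^\infty t^{2s-1} p_t(z,z) \dd t .
\end{equation}
Unless stated otherwise, $s \in (\tfrac d4,1)$, so that
\[
  \gamma \coloneqq 2s-1 \in (0,1), \qquad \beta = 2\gamma+2-d \in (0,4-d).
\]

\begin{proposition}[basic properties]\label{prop:basic}
The quantity $R_\Omega(z)$ is invariant under simultaneous translations of $\Omega$ and $z$, is nondecreasing in $\Omega$, and satisfies $R_{c\Omega}(cz) = cR_\Omega(z)$ for $c>0$. Moreover, $R_\Omega \in C^\infty(\Omega)$ and, with constants that depend only on $d$ and $s$,
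\begin{equation}\label{eq:distance}
  R_\Omega(z) \eqsim \dist(z,\partial\Omega).
\end{equation}
\end{proposition}
\begin{proof}
The first three properties are inherited from $p_t$. Let $\delta = \dist(z,\partial\Omega)$. Comparison with the ball $B_\delta(z)$ gives the lower bound in \eqref{eq:distance}. Comparison with a supporting half-space gives $p_t(z,z) \leq (4\pi t)^{-d/2}(1-e^{-\delta^2/t})$, and the upper bound follows because $0<\beta<2$.

The kernel $p_t(x,y)$ and its difference with the heat kernel of $\mathbb{R}^d$ are annihilated by $2\partial_t - \Delta_x - \Delta_y$. On compact subsets of $\Omega\times\Omega$, the difference is $\mathcal{O}(e^{-c/t})$ as $t \downarrow 0$, and $p_t = \mathcal{O}(e^{-\lambda_1 t})$ as $t \uparrow \infty$. By interior parabolic estimates, their spatial derivatives obey bounds of the same form. Since the heat kernel of $\mathbb{R}^d$ is constant on the diagonal, \eqref{eq:heat} can be differentiated any number of times under the integral sign.
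\end{proof}

Every convex domain $\Omega$ is the Hausdorff limit of smooth convex domains $\Omega^j$ \cite[Section 3.4]{Schneider}. If $z \in \Omega$ and $\epsilon \in (0,1)$, then $(1-\epsilon)(\Omega-z) \subset \Omega^j - z \subset (1+\epsilon)(\Omega-z)$ for large $j$. Proposition~\ref{prop:basic} thus gives
\begin{equation}\label{eq:approximation}
  R_{\Omega^j}(z) \to R_\Omega(z) \qquad \forall z \in \Omega.
\end{equation}

\subsection{Kernels of reaction--diffusion operators}

Let $\Omega$ be smooth and $t \geq 0$. We denote by $G_t$ the Dirichlet Green's function of $t-\Delta$ and define, for $w \in \Omega$ and distinct $x,y \in \partial\Omega$,
\[
  P_t(w,x) \coloneqq -\partial_{n(x)} G_t(w,x),
  \qquad
  N_t(x,y) \coloneqq \partial_{n(x)} \partial_{n(y)} G_t(x,y) = N_t(y,x).
\]
By the maximum principle and Hopf's lemma, the three kernels are positive and nonincreasing in $t$. They obey the classical bounds (see, for instance, \cite{CZ})
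\begin{equation}\label{eq:kernel_bounds}
\begin{gathered}
  G_0(w,w') \lesssim \frac{\dist(w,\partial\Omega)}{|w-w'|^{d-1}},
  \qquad
  P_0(w,x) \lesssim \frac{\dist(w,\partial\Omega)}{|w-x|^{d}},
  \\
  N_0(x,y) \lesssim |x-y|^{-d}.
\end{gathered}
\end{equation}
These bounds allow us to take normal derivatives in the resolvent identity, which gives, for $z \in \Omega$ and $t>0$,
\begin{align}
  P_0(z,x) - P_t(z,x) &= t \int_\Omega G_t(z,w) P_0(w,x) \dd w,
  \label{eq:res1}\\
  -t\,\partial_t P_t(z,x) &= t \int_\Omega G_t(z,w) P_t(w,x) \dd w \leq P_0(z,x) - P_t(z,x),
  \label{eq:res2}\\
  N_0(x,y) - N_t(x,y) &= t \int_\Omega P_t(w,x) P_0(w,y) \dd w .
  \label{eq:res3}
\end{align}
Given $f \in C^\infty(\partial\Omega)$, the function $v(w) = \int P_t(w,\cdot) f$ solves $(t-\Delta)v = 0$ with boundary values $f$. The Dirichlet-to-Neumann map $\Lambda_t f \coloneqq \partial_n v$ is symmetric. We shall use the following instance of the ground state representation.

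\begin{lemma}[ground state representation]\label{lem:ground}
For $g,\xi \in C^\infty(\partial\Omega)$,
\[
  2\int \xi g \, \Lambda_t(\xi g)
  = 2 \int \xi^2 g \, \Lambda_t g + \iint N_t(x,y) g(x) g(y) \big(\xi(x)-\xi(y)\big)^2 .
\]
\end{lemma}
\begin{proof}
Fix $x \in \partial\Omega$ and let $f = g\,(\xi-\xi(x))^2$, so that $|f(y)| \lesssim |x-y|^2$. For small $\epsilon>0$, $x$ is the boundary point closest to $w = x - \epsilon n(x)$, and hence $|x-y| \leq 2|w-y|$ for $y \in \partial\Omega$. By \eqref{eq:kernel_bounds} and dominated convergence,
\[
  \Lambda_t f(x) = -\lim_{\epsilon \downarrow 0} \frac1\epsilon \int P_t(x-\epsilon n(x),\cdot) f = -\int N_t(x,\cdot) f .
\]
The left-hand side is the value at $x$ of $\Lambda_t(\xi^2 g) - 2\xi\Lambda_t(\xi g) + \xi^2\Lambda_t g$. It remains to multiply by $g(x)$, integrate, and use the symmetry of $\Lambda_t$.
\end{proof}

\section{Variations of the domain}
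\label{sec:variations}

Moving the source is the same as translating the domain. We therefore keep the source at the origin and let the domain vary. Let $\Omega_0$ and $\Omega_1$ be smooth convex domains that contain the origin. For $\tau \in [0,1]$, the domain $\Omega_\tau \coloneqq (1-\tau)\Omega_0 + \tau\Omega_1$ is smooth, and its boundary point with normal $n$ is $x_\tau(n) = (1-\tau)x_0(n) + \tau x_1(n)$ \cite[Section 2.5]{Schneider}. In this section and the next, all objects refer to $\Omega_\tau$, and a dot denotes a derivative in $\tau$. On $\partial\Omega_\tau$ we define
\[
  V \coloneqq x_1(n) - x_0(n), \qquad
  \varrho \coloneqq x\cdot n > 0, \qquad
  \xi \coloneqq \frac{V\cdot n}{\varrho}, \qquad
  X \coloneqq V - \xi x .
\]
The field $X$ is tangent to the boundary. Let $\nabla_T$ and $\divT$ be the tangential gradient and divergence, and let $L \coloneqq \nabla_T n$, a symmetric positive semidefinite matrix with $Ln=0$. Tangential derivatives of $x$ and of $V$ are orthogonal to $n$. Thus $\nabla_T\varrho = Lx$, $\nabla_T(\xi\varrho) = LV$, and $\varrho\nabla_T\xi = LX$. Since $\divT x = d-1$, it follows that
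\begin{equation}\label{eq:divergence}
  \divT(\xi\varrho X) = X\cdot LX + \xi\varrho \divT V - (d-1)\xi^2\varrho .
\end{equation}

\subsection{Reaction--diffusion problems}

When the arguments are omitted, $G_t$ and $P_t$ stand for $G_t(0,\cdot)$ and $P_t(0,\cdot)$; we also write $P_t(x) = P_t(0,x)$. We introduce
\begin{gather*}
  B_t \coloneqq \sum_{k=1}^\infty \Big( \frac{1}{\lambda_k} - \frac{1}{\lambda_k+t} \Big) \varphi_k(0)^2,
  \qquad
  Q_t \coloneqq P_0^2 - P_t^2 \geq 0,
  \\
  \calN_t \coloneqq \iint N_t(x,y) \, (\varrho P_t)(x) \, (\varrho P_t)(y) \big(\xi(x)-\xi(y)\big)^2 .
\end{gather*}
By \eqref{eq:kernel_bounds} and the monotonicity of the kernels, $0 \leq \calN_t \leq \calN_0 < \infty$.

\begin{proposition}[variations of $B_t$]\label{prop:B}
For $t>0$, we have
\begin{align}
  (2t\partial_t + 2 - d) B_t &= \int \varrho Q_t,
  \qquad\qquad
  \dot B_t = \int \xi\varrho Q_t,
  \label{eq:B1}\\
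  \ddot B_t &= \int \xi^2\varrho\,(2t\partial_t + 1 - d) Q_t - \int (X\cdot LX) Q_t - (\calN_0 - \calN_t).
  \label{eq:B2}
\end{align}
If $d=2$, then, in addition, $2\pi\int \varrho P_0^2 = 1$.
\end{proposition}
\begin{proof}
For $t \geq 0$, write $G_t = \Phi_t - H_t$, where $\Phi_t$ is the fundamental solution. Thus $\Phi_t(x) = e^{-\sqrt t|x|}/(4\pi|x|)$ if $d=3$. If $d=2$, then $\Phi_0(x) = -\frac{1}{2\pi}\log|x|$ and, for $t>0$, $\Phi_t(x) = \frac{1}{2\pi}K_0(\sqrt t|x|)$, with $K_0$ the modified Bessel function. The function $H_t$ solves a Dirichlet problem with smooth data. It is therefore smooth up to the boundary and depends smoothly on $\tau$ and on $t>0$; see \cite[Chapter 5]{HP}. Set $r_t \coloneqq H_t(0)$. By the resolvent identity, $B_t$ is the value of $G_0-G_t$ at the origin, so that
\begin{equation}\label{eq:B_r}
  B_t = r_t - r_0 +
  \begin{cases}
    \frac{1}{4\pi}\log t + c_0, & d=2,\\
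    \frac{1}{4\pi}\sqrt t, & d=3,
  \end{cases}
\end{equation}
where $c_0$ is an absolute constant. In the rest of the proof $t \geq 0$, and terms containing $t\partial_t$ are omitted if $t=0$.

\emph{Step 1: Dilations.} Let $Z \coloneqq x\cdot\nabla + d - 2 - 2t\partial_t$. Away from the origin we have $Z\Phi_t = 0$, except when $d=2$ and $t=0$, in which case $Z\Phi_0 = -\frac{1}{2\pi}$. Thus $v \coloneqq ZG_t$ extends smoothly to the origin. The identities $(t-\Delta)(x\cdot\nabla G_t) = -2tG_t$ and $(t-\Delta)\partial_t G_t = -G_t$, valid away from the origin, give $(t-\Delta)v=0$. On the boundary, $\nabla G_t = -P_t n$, and so $v = -\varrho P_t$. Evaluating $v$ at the origin, we find
\[
  \int \varrho P_t^2 = -Z\Phi_t + (d-2-2t\partial_t) r_t .
\]
This proves the last assertion and, with \eqref{eq:B_r}, the first identity in \eqref{eq:B1}. Computing $\partial_n v$, we also find
\begin{equation}\label{eq:DtN_dilation}
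  \Lambda_t(\varrho P_t) = (d-1-2t\partial_t) P_t - x\cdot D^2G_t\, n .
\end{equation}

\emph{Step 2: The first variation.} The function $\dot G_t = -\dot H_t$ solves $(t-\Delta)\dot G_t = 0$. Differentiating $G_t(x_\tau(n)) = 0$ shows that $\dot G_t = \xi\varrho P_t$ on the boundary. We obtain Hadamard's formula
\begin{equation}\label{eq:hadamard}
  \dot r_t = -\int \xi\varrho P_t^2,
\end{equation}
and with it the second identity in \eqref{eq:B1}.

\emph{Step 3: The second variation.} We differentiate \eqref{eq:hadamard} along $\tau \mapsto x_\tau(n)$, with $n$ fixed. The factor $\xi\varrho = V\cdot n$ does not change, the logarithmic derivative of the surface element is $\divT V$, and the derivative of $P_t = -n\cdot\nabla G_t$ is $-\Lambda_t(\xi\varrho P_t) - V\cdot D^2G_t\,n$. Consequently,
\[
  \ddot r_t = 2\int \xi\varrho P_t \big[ \Lambda_t(\xi\varrho P_t) + V\cdot D^2G_t\,n \big] - \int \xi\varrho P_t^2 \divT V .
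\]
Lemma~\ref{lem:ground}, with $g = \varrho P_t$, and \eqref{eq:DtN_dilation} turn this into
\[
  \ddot r_t = \calN_t + \int \xi^2\varrho\,(2d-2-2t\partial_t) P_t^2
  + 2\int \xi\varrho P_t \, X\cdot D^2G_t\,n - \int \xi\varrho P_t^2 \divT V .
\]
Since $X$ is tangent, differentiating $\nabla G_t = -P_t n$ along $X$ gives $X\cdot D^2G_t\,n = -X\cdot\nabla_T P_t$. After an integration by parts on the boundary, the third term on the right-hand side equals $\int P_t^2 \divT(\xi\varrho X)$. By \eqref{eq:divergence},
\[
  \ddot r_t = \calN_t + \int \xi^2\varrho\,(d-1-2t\partial_t) P_t^2 + \int (X\cdot LX) P_t^2 .
\]
As $\ddot B_t = \ddot r_t - \ddot r_0$, this proves \eqref{eq:B2}.
\end{proof}

\subsection{The fractional problem}

Let $E \coloneqq E_{\Omega_\tau}(0)$ and $R \coloneqq R_{\Omega_\tau}(0)$. On $(0,\infty)$, consider the measure $\mathrm{d}\mathfrak{m}(t) \coloneqq \pi^{-1}\sin(\pi\gamma)\, t^{-1-\gamma}\dd t$. The integral of $\lambda^{-1} - (\lambda+t)^{-1}$ against $\mathfrak{m}$ is $\lambda^{-1-\gamma} = \lambda^{-2s}$, and therefore $E = \int_0^\infty B_t \dd\mathfrak{m}$. We define
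\[
  W \coloneqq \int_0^\infty Q_t \dd\mathfrak{m},
  \qquad
  \calN \coloneqq \int_0^\infty (\calN_0 - \calN_t) \dd\mathfrak{m} \geq 0,
\]
and we let $\nu$ be the measure on $\partial\Omega_\tau$ with density $\varrho W/(\beta E)$. If $F \in C([0,\infty)) \cap C^1((0,\infty))$ is nondecreasing and $F(0)=0$, Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
  \int_0^\infty tF'(t) \dd\mathfrak{m} = \gamma \int_0^\infty F(t) \dd\mathfrak{m}.
\end{equation}
This applies to $F(t) = B_t$ and to $F(t) = Q_t(x)$.

\begin{proposition}[second variation of $R$]\label{prop:R}
The measure $\nu$ is a probability measure, $R$ is twice differentiable in $\tau$, and
\begin{equation}\label{eq:R2}
  \frac{\ddot R}{R} \leq (\beta-1) \Var_\nu(\xi) - \frac{\calN}{\beta E}.
\end{equation}
\end{proposition}
\begin{proof}
Integrating the first identity in \eqref{eq:B1} against $\mathfrak{m}$ and using \eqref{eq:tonelli}, we obtain $\beta E = \int \varrho W$. Hence $\nu$ has unit mass.

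The following bounds are uniform in $\tau \in [0,1]$. By \eqref{eq:kernel_bounds}--\eqref{eq:res2}, the functions $P_0-P_t$, $Q_t$, and $t\partial_tQ_t$ are $\mathcal{O}(\min\{t,1\})$ on the boundary. Since $\int P_t(w,\cdot) \leq 1$, \eqref{eq:res3} gives $\iint (N_0-N_t) \leq t|\Omega_\tau|$. As $N_0(x,y)|x-y|^2$ is integrable, it follows that $\calN_0-\calN_t \lesssim \min\{t,1\}$. Proposition~\ref{prop:B} then shows that $|\dot B_t| + |\ddot B_t| \lesssim \min\{t,1\}$, which is $\mathfrak{m}$-integrable. We may thus differentiate $E$ twice under the integral sign. Using \eqref{eq:tonelli}, $2\gamma+1-d = \beta-1$, and $X\cdot LX \geq 0$, we arrive at
\[
  \frac{\dot E}{\beta E} = \int \xi \dd\nu,
  \qquad
  \frac{\ddot E}{\beta E} \leq (\beta-1)\int \xi^2 \dd\nu - \frac{\calN}{\beta E}.
\]
Finally, $E = R^\beta$ gives $\ddot R/R = \ddot E/(\beta E) - (\beta-1)\big(\dot E/(\beta E)\big)^2$, and \eqref{eq:R2} follows.
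\end{proof}

\section{A Poincar\'e inequality in two dimensions}
\label{sec:poincare}

If $d=3$, then $\beta<1$ and both terms in \eqref{eq:R2} are nonpositive. In this section $d=2$, and we show that the second term dominates the first. For distinct $x,y \in \partial\Omega_\tau$ and $w \in \Omega_\tau\setminus\{0\}$, define
\begin{gather*}
  S \coloneqq \frac{\pi P_0(x) P_0(y)}{N_0(x,y)},
  \\
  \kappa_x(w) \coloneqq \frac{G_0(0,w)P_0(w,x)}{P_0(x)},
  \qquad
  \kappa_{xy}(w) \coloneqq \frac{P_0(w,x)P_0(w,y)}{N_0(x,y)} .
\end{gather*}
The functions $\kappa_x$ and $\kappa_{xy}$ are the occupation densities of Brownian motion conditioned to go from $0$ to $x$ and from $x$ to $y$. Estimating such quotients by mapping to the disk is a classical device; see \cite{GMV}.

\begin{lemma}[a triangle inequality]\label{lem:triangle}
We have $0 < S \leq 1$ and
\[
  (2S-1)\,\kappa_x \leq \kappa_y + \kappa_{xy} \quad \text{in } \Omega_\tau\setminus\{0\}.
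\]
\end{lemma}
\begin{proof}
Let $f$ map $\Omega_\tau$ conformally onto the unit disk, with $f(0)=0$; it extends to a diffeomorphism of the closures. Under $f$, the kernel $G_0$ is invariant, $P_0(\cdot,x)$ acquires the factor $|f'(x)|$, and $N_0(x,y)$ the factor $|f'(x)f'(y)|$. Thus $S$, $\kappa_x$, $\kappa_y$, and $\kappa_{xy}$ are invariant, and we may assume that the domain is the unit disk. There, with $r = |w|$,
\[
  G_0(0,w) = \frac{\log(1/r)}{2\pi},
  \qquad
  P_0(w,x) = \frac{1-r^2}{2\pi|w-x|^2},
  \qquad
  N_0(x,y) = \frac{1}{\pi|x-y|^2}.
\]
Hence $S = |x-y|^2/4 \in (0,1]$, and $c \coloneqq x\cdot y = 1-2S$. The quantity $c\kappa_x + \kappa_y + \kappa_{xy}$ is the product of the positive number $(1-r^2)\log(1/r)/(2\pi|w-x|^2|w-y|^2)$ and
\begin{multline*}
  c|w-y|^2 + |w-x|^2 + (1-c)\frac{1-r^2}{\log(1/r)}
  \\
  = (1+c)(1+r^2) + (1-c)\frac{1-r^2}{\log(1/r)} - 2w\cdot(x+cy).
\end{multline*}
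We have $1+r^2 \geq 2r$ and $1-r^2 = 2r\sinh\log(1/r) \geq 2r\log(1/r)$. Since $|c| \leq 1$, the first two terms on the right-hand side add up to at least $4r$, while $|2w\cdot(x+cy)| \leq 4r$.
\end{proof}

The operator $t-\Delta$ is not conformally invariant for $t>0$. Nevertheless, the resolvent identities transfer Lemma~\ref{lem:triangle} to it, in a form that involves the weight
\[
  \omega_t \coloneqq \frac{t\,\partial_t Q_t}{P_0^2} \geq 0 .
\]

\begin{lemma}[kernel bound]\label{lem:kernel}
For $t>0$ and distinct $x,y \in \partial\Omega_\tau$,
\begin{multline*}
  N_0(x,y)P_0(x)P_0(y) - N_t(x,y)P_t(x)P_t(y)
  \\
  \geq \pi P_0(x)^2 P_0(y)^2 \max\{\omega_t(x),\omega_t(y)\}.
\end{multline*}
\end{lemma}
\begin{proof}
Consider the following quotients, all of which take values in $(0,1]$:
\begin{gather*}
  \phi_x = \frac{P_t(x)}{P_0(x)}, \qquad
  \phi_y = \frac{P_t(y)}{P_0(y)}, \qquad
  \phi_{xy} = \frac{N_t(x,y)}{N_0(x,y)},
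  \\
  g(w) = \frac{G_t(0,w)}{G_0(0,w)}, \qquad
  p(w) = \frac{P_t(w,x)}{P_0(w,x)}.
\end{gather*}
Let $\eta \coloneqq -t\,\partial_t\phi_x$, so that $\omega_t(x) = 2\phi_x\eta$. By symmetry and the definition of $S$, it suffices to prove that
\begin{equation}\label{eq:goal}
  1 - \phi_x\phi_y\phi_{xy} \geq 2S\phi_x\eta .
\end{equation}
Relations \eqref{eq:res1}--\eqref{eq:res3} state that $0 \leq \eta \leq 1-\phi_x < 1$ and
\[
  \eta = t\int_{\Omega_\tau} \kappa_x \, g p \dd w,
  \quad
  1-\phi_y = t\int_{\Omega_\tau} \kappa_y \, g \dd w,
  \quad
  1-\phi_{xy} = t\int_{\Omega_\tau} \kappa_{xy} \, p \dd w .
\]
Set $\zeta \coloneqq \max\{2S-1,0\}\,\eta \in [0,\eta]$. Since $g \geq gp$ and $p \geq gp$, Lemma~\ref{lem:triangle} gives $(1-\phi_y) + (1-\phi_{xy}) \geq \zeta$. By the arithmetic--geometric mean inequality, $\phi_y\phi_{xy} \leq (1-\zeta/2)^2$. On the other hand, $1/\phi_x \geq 1/(1-\eta) \geq 1+\eta+\eta^2$. Therefore
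\[
  \frac{1}{\phi_x} - \phi_y\phi_{xy}
  \geq \eta + \eta^2 + \zeta - \frac{\zeta^2}{4}
  \geq \eta + \zeta \geq 2S\eta,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proposition}[Poincar\'e inequality]\label{prop:poincare}
If $d=2$, then $\calN \geq \gamma\,\beta E \Var_\nu(\xi)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:B}, the measure $\nu_0$ with density $2\pi\varrho P_0^2$ is a probability measure. Let $\xi_0 \coloneqq \xi - \int \xi \dd\nu_0$, which does not depend on $t$. We claim that, for every measurable $\omega \geq 0$,
\begin{equation}\label{eq:max}
  \iint \max\{\omega(x),\omega(y)\} \big(\xi(x)-\xi(y)\big)^2 \dd\nu_0 \dd\nu_0
  \geq 2\int \omega\,\xi_0^2 \dd\nu_0 .
\end{equation}
By the layer-cake formula, it suffices to consider the case in which $\omega$ vanishes on a set $F$ and equals one on its complement. The left-hand side is then the integral over all pairs minus the integral over $F\times F$, that is,
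\[
  2\int \xi_0^2 \dd\nu_0 - 2\nu_0(F)\int_F \xi_0^2 \dd\nu_0 + 2\Big( \int_F \xi_0 \dd\nu_0 \Big)^2 .
\]
Since $\nu_0(F) \leq 1$, the claim follows.

Lemma~\ref{lem:kernel} shows that $4\pi(\calN_0-\calN_t)$ is bounded below by the left-hand side of \eqref{eq:max} with $\omega = \omega_t$. Hence
\[
  \calN_0 - \calN_t \geq \frac{1}{2\pi}\int \omega_t\,\xi_0^2 \dd\nu_0 = \int \xi_0^2\,\varrho\; t\,\partial_tQ_t .
\]
We integrate against $\mathfrak{m}$ and use \eqref{eq:tonelli} to conclude that
\[
  \calN \geq \gamma\int \xi_0^2\,\varrho W = \gamma\,\beta E \int \xi_0^2 \dd\nu \geq \gamma\,\beta E \Var_\nu(\xi). \qedhere
\]
\end{proof}

\section{Concavity}
\label{sec:concavity}

If $d=2$, then $\beta-1-\gamma = -2(1-s)$; if $d=3$, then $\beta-1 = -4(1-s)$. In the setting of Section~\ref{sec:variations}, Propositions~\ref{prop:R} and~\ref{prop:poincare} thus yield, in both dimensions,
\begin{equation}\label{eq:key}
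  \ddot R \leq -2(1-s)\, R \, \Var_\nu(\xi).
\end{equation}
Our main results follow from this bound. For $s=1$, we define $E_\Omega$ and $R_\Omega$ by the same formulas \eqref{eq:ER} and \eqref{eq:heat}.

\begin{theorem}[Brunn--Minkowski inequality]\label{thm:BM}
Let $d \in \{2,3\}$ and $s \in (\tfrac d4,1]$. Let $\Omega_0,\Omega_1 \subset \mathbb{R}^d$ be convex domains, $z_0 \in \Omega_0$, $z_1 \in \Omega_1$, and $\tau \in [0,1]$. Then
\[
  R_{(1-\tau)\Omega_0+\tau\Omega_1}\big((1-\tau)z_0+\tau z_1\big)
  \geq (1-\tau) R_{\Omega_0}(z_0) + \tau R_{\Omega_1}(z_1).
\]
\end{theorem}
\begin{proof}
After translating each domain, we may assume that $z_0=z_1=0$. If $s<1$ and the domains are smooth, $\tau \mapsto R_{\Omega_\tau}(0)$ is concave by \eqref{eq:key}. Minkowski addition is continuous in the Hausdorff metric, so \eqref{eq:approximation} removes the smoothness assumption. The case $s=1$ follows by letting $s \uparrow 1$ in the series \eqref{eq:heat}, by dominated convergence.
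\end{proof}

\begin{theorem}[nondegenerate concavity]\label{thm:concavity}
Let $d \in \{2,3\}$ and $s \in (\tfrac d4,1)$, and let $\Omega \subset \mathbb{R}^d$ be a convex domain.
\begin{enumerate}
\item[(i)] If $z \in \Omega$, $\dist(z,\partial\Omega) > \delta > 0$, and $\diam\Omega < M$, then $D^2R_\Omega(z) \leq -cI$, where $c>0$ depends only on $d$, $s$, $\delta$, and $M$.
\item[(ii)] For $p>0$, the function $E_\Omega^{\,p}$ is concave if and only if $p \leq 1/\beta$. In that case its Hessian is negative definite in $\Omega$.
\item[(iii)] The function $z \mapsto \|u_z\|_{L^2(\Omega)}$ has exactly one critical point $z_\star$, and there is $c_\star>0$ such that
\begin{equation}\label{eq:growth}
  \|u_z\|_{L^2(\Omega)} \leq \|u_{z_\star}\|_{L^2(\Omega)} - c_\star |z-z_\star|^2 \qquad \forall z \in \Omega .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Here, hidden constants depend only on $d$, $s$, $\delta$, and $M$. Assume first that $\Omega$ is smooth and, without loss of generality, that $z=0$. Let $e$ be a unit vector. We apply \eqref{eq:key} at $\tau=0$ with $\Omega_0 = \Omega$ and $\Omega_1 = \Omega+\epsilon e$, for a small $\epsilon>0$. Then $V = \epsilon e$ and $R_{\Omega_\tau}(0) = R_\Omega(-\tau\epsilon e)$, so that
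\[
  e\cdot D^2R_\Omega(0)\,e \leq -2(1-s) R_\Omega(0) \Var_\nu(\xi_e),
  \qquad
  \xi_e \coloneqq \frac{e\cdot n}{\varrho}.
\]
By \eqref{eq:distance}, $R_\Omega(0) \eqsim 1$. To bound the variance from below, consider the cones and the boundary pieces
\[
  C^\pm \coloneqq \Big\{ x \neq 0 : \Big| \frac{x}{|x|} \mp e \Big| < \frac{\delta}{2M} \Big\},
  \qquad
  \Sigma^\pm \coloneqq C^\pm \cap \partial\Omega .
\]
On $\partial\Omega$ we have $\varrho \geq \delta$ and $|x| \leq M$. Hence $\pm e\cdot n \geq \varrho/|x| - \delta/(2M) \geq \varrho/(2M)$ on $\Sigma^\pm$, that is, $\pm\xi_e \geq 1/(2M)$ there. It follows that
\[
  \Var_\nu(\xi_e) \geq (2M)^{-2} \min\{ \nu(\Sigma^+), \nu(\Sigma^-) \},
\]
and it remains to prove that $\nu(\Sigma^\pm) \gtrsim 1$.

The mean value of $P_t(\cdot,x)$ over the sphere $|w| = \delta/2$ is $\psi(\sqrt t\,\delta/2) P_t(x)$, where $\psi$ is the modified Bessel function $I_0$ if $d=2$, and $\psi(r) = \sinh(r)/r$ if $d=3$. In both cases $\psi$ is strictly increasing and $\psi(0)=1$. Since $P_t(\cdot,x) \leq P_0(\cdot,x)$, we obtain $P_t(x) \leq P_0(x)/\psi(\tfrac12)$ for $t \geq \delta^{-2}$. Consequently, $W \gtrsim P_0^2$. In addition, $\int \varrho^{-1} \leq \delta^{-2}\int\varrho = \delta^{-2}d|\Omega| \lesssim 1$. The Cauchy--Schwarz inequality then gives
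\[
  \nu(\Sigma^\pm) \gtrsim \int_{\Sigma^\pm} \varrho P_0^2 \gtrsim \Big( \int_{\Sigma^\pm} P_0 \Big)^2 .
\]
The last integral is the probability that Brownian motion started at the origin first leaves $\Omega$ through $\Sigma^\pm$. This happens whenever the path reaches the sphere $|x| = M$ without leaving the connected open set $B_\delta(0) \cup C^\pm$. The probability of the latter event is positive and depends only on $d$ and $\delta/M$. This proves (i) for smooth domains.

For a general $\Omega$, take smooth domains $\Omega^j$ as in \eqref{eq:approximation}. On a fixed small ball around $z$, the functions $R_{\Omega^j} + \frac c2|\cdot|^2$ are concave for large $j$. So is their limit $R_\Omega + \frac c2|\cdot|^2$, which is smooth by Proposition~\ref{prop:basic}.

(ii) We have $E_\Omega^{\,p} = R_\Omega^{\,p\beta}$. If $p\beta \leq 1$, the Hessian is negative definite by (i) and the chain rule. A positive concave function is bounded below by a positive multiple of $\dist(z,\partial\Omega)$ along any segment that joins an interior point to the boundary. If $p\beta>1$, \eqref{eq:distance} shows that $R_\Omega^{\,p\beta}$ does not have this property.

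(iii) Since $\beta<2$, part (ii) applies with $p = \tfrac12$. By \eqref{eq:distance}, $\|u_z\|_{L^2(\Omega)}$ extends continuously by zero to $\partial\Omega$. It thus attains its maximum in $\Omega$ and, being strictly concave, has no other critical point. The bound \eqref{eq:growth} follows from Taylor's formula near $z_\star$ and from compactness elsewhere.
\end{proof}

In particular, $E_\Omega$ itself is concave precisely when $s \leq \frac{d+1}{4}$, whereas its square root is concave for every $s \in (\tfrac d4,1)$. The bound \eqref{eq:key} degenerates as $s \uparrow 1$. In the limit we recover strictness from analyticity, as is done for Robin functions in \cite{LW}.

\begin{theorem}[the local case]\label{thm:local}
Let $d \in \{2,3\}$ and $s=1$, and let $\Omega \subset \mathbb{R}^d$ be a convex domain. Then $R_\Omega$ is strictly concave, and $E_\Omega$ has exactly one critical point, which is its maximum point.
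\end{theorem}
\begin{proof}
Theorem~\ref{thm:BM}, with $\Omega_0=\Omega_1=\Omega$, shows that $R_\Omega$ is concave. It tends to zero at $\partial\Omega$, by \eqref{eq:distance} and the inequality $\lambda_k^{-2} \leq \lambda_1^{2s'-2}\lambda_k^{-2s'}$ for $s' \in (\tfrac d4,1)$. Let $\Psi$ be the fundamental solution of $\Delta^2$ given by $|x|^2\log|x|/(8\pi)$ if $d=2$ and by $-|x|/(8\pi)$ if $d=3$. The continuous function $(x,y) \mapsto (u_x,u_y)_{L^2(\Omega)} - \Psi(x-y)$ is biharmonic in each variable. It is thus annihilated by the elliptic operator $\Delta_x^2+\Delta_y^2$, and so it is real analytic in $\Omega\times\Omega$. Its diagonal is $E_\Omega>0$, and hence $R_\Omega$ is real analytic. If $R_\Omega$ were affine on a segment, it would be affine on the whole chord of $\Omega$ that contains the segment. Since it vanishes at both ends of the chord, this contradicts its positivity.
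\end{proof}

\section{The optimal control problem}
\label{sec:control}

From now on we work in the setting of \cite{OS}: $\Omega$ is a convex polytope and $s \in (\tfrac d4,1)$. We let $z_\star$ and $c_\star$ be as in Theorem~\ref{thm:concavity} and set $C_\star(\Omega) \coloneqq \|u_{z_\star}\|_{L^2(\Omega)}$.

\subsection{The sharp stability bound for the state equation}

\begin{theorem}[extremal measures]\label{thm:stability}
Let $\mu$ be a finite Radon measure on $\Omega$, and let $(-\Delta)^s\mathfrak{u} = \mu$. Then
\begin{equation}\label{eq:stability}
  \|\mathfrak{u}\|_{L^2(\Omega)} \leq C_\star(\Omega)\,|\mu|(\Omega) - c_\star \int_\Omega |z-z_\star|^2 \dd|\mu|(z).
\end{equation}
In particular, $\|\mathfrak{u}\|_{L^2(\Omega)} = C_\star(\Omega)|\mu|(\Omega)$ if and only if $\mu$ is a multiple of $\delta_{z_\star}$. Moreover, $\Omega \mapsto C_\star(\Omega)^{2/\beta}$ is concave under Minkowski addition.
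\end{theorem}
\begin{proof}
If $f$ is a finite linear combination of eigenfunctions, then $(\mathfrak{u},f)_{L^2(\Omega)} = \int_\Omega (u_z,f)_{L^2(\Omega)} \dd\mu(z)$. Hence $\|\mathfrak{u}\|_{L^2(\Omega)} \leq \int_\Omega \|u_z\|_{L^2(\Omega)} \dd|\mu|(z)$, and \eqref{eq:growth} gives \eqref{eq:stability}. For the last assertion, apply Theorem~\ref{thm:BM} with $z_i$ equal to the maximum point of $R_{\Omega_i}$.
\end{proof}

\begin{remark}[other norms]
Let $\|v\|_{\mathbb{H}^r(\Omega)} \coloneqq \|(-\Delta)^{r/2}v\|_{L^2(\Omega)}$. In \cite[Theorem 1]{OS}, the state is estimated in $\mathbb{H}^{s-\theta}(\Omega)$, with $\theta \in (\tfrac d2-s,s)$. Since $\|\mathfrak{u}\|_{\mathbb{H}^{s-\theta}(\Omega)} = \|(-\Delta)^{-s'}\mu\|_{L^2(\Omega)}$ with $s' = \frac{s+\theta}{2} \in (\tfrac d4,1)$, the extremal measures for that estimate are also the multiples of one Dirac measure. Dually, the identity $v(z) = ((-\Delta)^sv,u_z)_{L^2(\Omega)}$ shows that $C_\star(\Omega)$ is the norm of the embedding $\mathbb{H}^{2s}(\Omega) \hookrightarrow C_0(\Omega)$, and that this norm is attained only at multiples of $(-\Delta)^{-s}u_{z_\star}$.
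\end{remark}

\subsection{Placement of one source}

Consider \eqref{eq:ocp} with $\mathcal{D} = \{z\}$ and control bounds $a<0<b$ that do not depend on $z$. Compared with leaving the source off, the optimal control lowers the cost by
\[
  \mathcal{G}(z,u_\Omega) \coloneqq \max_{a \leq q \leq b} \Big[ q\,(u_z,u_\Omega)_{L^2(\Omega)} - \frac12\big(E_\Omega(z)+\alpha\big) q^2 \Big].
\]
If the source must be installed before the desired state is known, a position can be rated by its largest or by its average gain:
\[
  \mathcal{G}_{\max}(z) \coloneqq \max_{\|u_\Omega\|_{L^2(\Omega)} \leq 1} \mathcal{G}(z,u_\Omega),
  \qquad
  \mathcal{G}_{\mathrm{av}}(z) \coloneqq \mathbb{E}\,\mathcal{G}(z,u_\Omega).
\]
In the second expression $u_\Omega$ is white noise, which means that $(u_z,u_\Omega)_{L^2(\Omega)}$ is a centered Gaussian variable with variance $E_\Omega(z)$.

\begin{theorem}[unique optimal position]\label{thm:placement}
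Each of the functions $\mathcal{G}_{\max}$ and $\mathcal{G}_{\mathrm{av}}$ has exactly one local maximizer in $\Omega$, namely $z_\star$, whatever the values of $\alpha>0$ and $a<0<b$. Its restriction to any nonempty compact convex subset of $\Omega$ also has exactly one local maximizer.
\end{theorem}
\begin{proof}
Let $\rho = \|u_z\|_{L^2(\Omega)}$ and write $(u_z,u_\Omega)_{L^2(\Omega)} = \rho\zeta$. The substitution $m = q\rho$ gives
\[
  \mathcal{G}(z,u_\Omega) = \max_{a\rho \leq m \leq b\rho} \Big[ m\zeta - \frac12\big(1+\alpha\rho^{-2}\big) m^2 \Big].
\]
If $\zeta = 0$, this vanishes. If $\zeta \neq 0$, the maximum is positive and is attained at some $m \neq 0$, so it is strictly increasing in $\rho$. For $\mathcal{G}_{\max}$, the number $\zeta$ ranges over $[-1,1]$; for $\mathcal{G}_{\mathrm{av}}$, it is a standard Gaussian variable. Neither the range nor the law depends on $z$. Both criteria are therefore strictly increasing functions of $\|u_z\|_{L^2(\Omega)}$, which is strictly concave in $z$ by Theorem~\ref{thm:concavity}.
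\end{proof}

\section{Discretization}
\label{sec:discretization}

Error bounds for an optimal position usually require a second-order condition as a hypothesis. Here \eqref{eq:growth} supplies it. Let $\{\mathcal{T}_h\}_{h>0}$ be quasiuniform conforming simplicial meshes of $\bar\Omega$. For each interior vertex $z$ of $\mathcal{T}_h$, let $u_{z,h} \in L^2(\Omega)$ approximate $u_z$, and set
\[
  e_h \coloneqq \max_z \| u_z - u_{z,h} \|_{L^2(\Omega)}.
\]
The scheme of \cite{OS} applies the piecewise linear method of \cite{SS} to a mollification of $\delta_z$ at a scale comparable to $h$. With the parameters specified there, \cite[Theorem 4]{OS} gives $e_h \lesssim h^{s+\theta-d/2}$ for every $\theta \in (\tfrac d2-s,s)$.

\begin{theorem}[error bound]\label{thm:error}
Let $z_h$ maximize $\|u_{z,h}\|_{L^2(\Omega)}$ among the interior vertices of $\mathcal{T}_h$. If $h$ is sufficiently small, then
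\[
  |z_h - z_\star| \lesssim h + e_h^{1/2},
\]
with a constant that depends only on $\Omega$ and $s$. In particular, for the scheme of \cite{OS}, we have $|z_h-z_\star| \lesssim h^r$ for every $r < s - \tfrac d4$.
\end{theorem}
\begin{proof}
For small $h$, there is an interior vertex $\hat z$ with $|\hat z - z_\star| \leq h$. The definition of $z_h$ gives $\|u_{\hat z}\|_{L^2(\Omega)} \leq \|u_{z_h}\|_{L^2(\Omega)} + 2e_h$. By \eqref{eq:growth}, and since $z_\star$ is a critical point of a smooth function,
\[
  c_\star|z_h-z_\star|^2
  \leq \|u_{z_\star}\|_{L^2(\Omega)} - \|u_{\hat z}\|_{L^2(\Omega)} + 2e_h
  \lesssim h^2 + e_h .
\]
The last assertion follows by taking $\theta$ close to $s$.
\end{proof}

\begin{remark}[on the scope]
We do not claim that the rate in Theorem~\ref{thm:error} is optimal. Theorem~\ref{thm:placement} concerns one source and criteria that involve no particular desired state; we make no assertion of uniqueness for the placement of several sources, or for a prescribed $u_\Omega$.
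\end{remark}

\end{document}
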